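# THE STABILITY THRESHOLD OF LEAST SQUARES DRIFT ESTIMATION ON NON COMPACT SUPPORT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Least squares estimators of the drift of an ergodic diffusion are usually studied on spaces where the empirical norm is equivalent to the norm of the invariant law. We determine where this equivalence ends and what happens to the estimator there. Under the same bound on the basis as for an independent sample of the same size, the normalized empirical Gram matrix is asymptotically a Toeplitz-type matrix whose symbol is a Feller branching diffusion. No mixing rate is needed, and a necessary and sufficient condition for stability follows. For the Hermite basis and polynomial tails, we obtain the limit laws of the spectrum and of the loss at the critical dimension. The estimator then has a sharp cutoff, which is read on the range of the path: the usual bias and variance bound holds below it, and the loss is exponentially large above it. For Ornstein–Uhlenbeck and square-root processes, the transition is described by the Tracy–Widom distribution function.

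*Key words and phrases.* Empirical Gram matrix. Hermite and Laguerre bases. Local time. Nonparametric drift estimation. Tracy–Widom distribution.

## 1. INTRODUCTION

Least squares projection is a standard method for estimating the drift of a diffusion. Its theory restricts the dimension of the projection space, and on a non compact set the restriction is severe. This paper asks at which dimension the method really breaks down.

Consider observations $(X_{i\Delta})_{0\le i\le n}$ of a stationary solution, with marginal density $\pi$, of
$$dX_t=b(X_t)dt+\sigma(X_t)dW_t, \tag{1}$$
and let $T=n\Delta\to\infty$. Let $S_m$ be spanned by orthonormal functions $\varphi_0,\dots,\varphi_{m-1}$ of $\mathbb L^2(dx)$, and set $L(m)=\sup\sum_j\varphi_j^2$. Let $\Psi_m$ and $\widehat\Psi_m$ be their Gram matrices under $\pi$ and under the empirical measure. Bounds on the integrated loss of the least squares estimator rest on the closeness of $\widehat G_m=\Psi_m^{-1/2}\widehat\Psi_m\Psi_m^{-1/2}$ to the identity, a property called stability.

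For independent data, Cohen *et al.* (2013) prove stability under a condition implied by $L(m)\|\Psi_m^{-1}\|_{\rm op}\lesssim n/\log n$. For geometrically mixing diffusions, Comte and Genon-Catalot (2018) extend the compact case of Comte *et al.* (2007). For a fixed space and for model selection respectively, they require
$$L(m)\|\Psi_m^{-1}\|_{\rm op}\lesssim T/\log^2T,\qquad m\|\Psi_m^{-1}\|_{\rm op}^2\lesssim T/\log^2T. \tag{2}$$
In their simulations the second constraint leaves only $m=1$. They replace it, on empirical grounds, by
$$\|\widehat\Psi_m^{-1}\|_{\rm op}^{1/4}\le T/\log^{2.1}T. \tag{3}$$
Ella-Mintsa (2026) obtains norm equivalence for Hermite and Laguerre spaces under polynomial mixing as well, for dimensions satisfying the first part of (2). On compact sets, local time has been used to control the empirical norm (Hoffmann, 1999, Löcherbach *et al.*, 2011). All these conditions are sufficient ones. To our knowledge, neither the true threshold nor the behaviour at the threshold has been studied.

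We show that (2) merges two separate requirements. The first concerns sampling. It is the condition for independent data, with $n$ and not $T$. The second concerns exploration: the functions of $S_m$ must live where the scale function is $o(T)$. When they reach the region where it is of order $T$, the matrix $\widehat G_m$ remains random in the limit, and its limit is built from a process that does not depend on the model.

For Hermite spaces and polynomial tails, the estimator breaks down at
$$\hat m_*=\tfrac12\Big(\max_{i<n}X_{i\Delta}\wedge\max_{i<n}(-X_{i\Delta})\Big)_+^2. \tag{4}$$
This exceeds both bounds of (2) by a power of $T$. The largest dimension allowed by the empirical rule (3) turns out to be asymptotically equivalent to $\hat m_*$.

Section 2 states the assumptions and Section 3 the results. Section 4 treats examples, and Section 5 contains concluding remarks. The proofs are in Section 6, which ends with the statements of the external results used.

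## 2. ASSUMPTIONS ON THE DIFFUSION MODEL

The state space is an open interval $I$, and $x_0\in I$ is fixed.

- **(A1)** $b$ and $\sigma$ are locally Lipschitz on $I$, and $\sigma>0$.
- **(A2)** The scale density $s(x)=\exp(-2\int_{x_0}^xb/\sigma^2)$ is integrable at neither end of $I$. The function $1/(\sigma^2s)$ is integrable, and $X_0$ has density $\pi\propto1/(\sigma^2s)$.

Then $(X_t)_{t\ge0}$ is recurrent, stationary and reversible, and it has transition densities. We normalize the scale function as
$$H(x)=\int_{x_0}^x\frac{2\,dy}{\sigma^2(y)\pi(y)}.$$

The limit process is the *two-sided Feller diffusion* $Z$. By definition, $(Z(u))_{u\ge0}$ and $(Z(-u))_{u\ge0}$ are independent solutions of
$$dZ(u)=\sqrt{2Z(u)}\,dB_u,\qquad Z(0)=1,$$
where $B$ is a Brownian motion. They are nonnegative martingales, absorbed at $0$ at times $\zeta_+$ and $\zeta_-$. We set $\zeta=\zeta_+\wedge\zeta_-$ and recall that
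$$\mathbb P(\zeta_\pm\le u)=e^{-1/u}\quad(u>0),\qquad \operatorname{Cov}(Z(u),Z(v))=2(|u|\wedge|v|)\mathbf 1_{uv>0}. \tag{5}$$

The step $\Delta$, the dimension $m$ and the space $S_m$ are deterministic and may depend on $n$. Limits are taken as $n,T\to\infty$. We write $\|\cdot\|$ and $\|\cdot\|_\pi$ for the norms of $\mathbb L^2(dx)$ and $\mathbb L^2(\pi)$, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the order on symmetric matrices. Positive constants $c,C$ may change from line to line.

## 3. STABILITY OF THE DRIFT ESTIMATOR

**3.1. Definition of the estimator and of stability.** Set $Y_i=(X_{(i+1)\Delta}-X_{i\Delta})/\Delta$ and $\|t\|_n^2=n^{-1}\sum_{i<n}t^2(X_{i\Delta})$, with scalar product $\langle\cdot,\cdot\rangle_n$. The estimator is
$$\hat b_m=\arg\min_{t\in S_m}\sum_{i<n}\big(Y_i-t(X_{i\Delta})\big)^2.$$
We assume that $\Psi_m$ is finite and invertible. The entries of $\theta=\Psi_m^{-1/2}(\varphi_0,\dots,\varphi_{m-1})'$ form an $\mathbb L^2(\pi)$-orthonormal basis of $S_m$, and
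$$k_m(x):=|\theta(x)|^2=\sup_{t\in S_m,\ \|t\|_\pi=1}t^2(x)\le L(m)\|\Psi_m^{-1}\|_{\rm op}.$$
For a function $f$, define
$$G_m[f]=\int\theta\theta'f\,\pi,\qquad \widehat G_m[f]=\frac1n\sum_{i<n}(\theta\theta'f)(X_{i\Delta}).$$
Thus $\widehat G_m=\widehat G_m[1]$. The matrix $G_m[f]$ represents multiplication by $f$ followed by projection on $S_m$, that is, a Toeplitz-type operator with symbol $f$. The sequence of spaces is called *stable* if
$$\|\widehat G_m-{\rm Id}\|_{\rm op}=\sup_{t\in S_m,\ \|t\|_\pi=1}\big|\|t\|_n^2-1\big|\to0\quad\text{in probability.}$$

**3.2. The Gram matrix for general spaces.** The first result shows that, in a reversible process, time discretization obeys a Chernoff bound of the same form as independent sampling.

**Proposition 3.1.** *Let $X$ be any stationary reversible Markov process with right-continuous paths. Let $F$ be a measurable function with values in symmetric $m\times m$ matrices, with $0\preceq F\preceq K\,{\rm Id}$. Set $\widehat F=n^{-1}\sum_{i<n}F(X_{i\Delta})$ and $\overline F=T^{-1}\int_0^TF(X_s)ds$. For all $n,\Delta$ and $\varepsilon>0$, there is a random variable $\chi\ge0$ with $\mathbb Ee^\chi\le m+1$ such that*
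$$e^{-\varepsilon}\widehat F-\overline F\preceq\frac{4K\chi}{n\varepsilon}{\rm Id},\qquad e^{-\varepsilon}\overline F-\widehat F\preceq\frac{4K\chi}{n\varepsilon}{\rm Id}.$$

For scalar $F$, a variance bound of the corresponding order is due to Altmeyer and Chorowski (2018). Our proof combines a forward and a backward martingale, an idea of Lyons and Zheng (1988), with the matrix supermartingale of Tropp (2011).

The sampling condition is the following.

- **(S)** There is a positive sequence $\delta_n\to0$ such that, for every $R>0$,
$$\log(m+1)\sup_{|H(x)|\le RT}k_m(x)=O(n\delta_n^2).$$

It holds as soon as $L(m)\|\Psi_m^{-1}\|_{\rm op}\log(m+1)=o(n)$. Some condition of this kind is unavoidable, because $\|\widehat G_m\|_{\rm op}\ge\max_{i<n}k_m(X_{i\Delta})/n$. Set
$$\eta_T=\int(1\wedge|H|/T)^{1/2}\pi,$$
which tends to $0$.

**Theorem 3.1.** *Assume (A1)–(A2). There are processes $Z^T$, depending only on $X$ and $T$ and each distributed as $Z$, with the following property. Under (S), for any deterministic functions $f_n:I\to[0,1]$,*
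$$\big\|\widehat G_m[f_n]-G_m[f_n\,Z^T(H/T)]\big\|_{\rm op}=O_{\mathbb P}(\delta_n+\eta_T).$$

No mixing rate, moment condition or regularity of the basis is required, and $\Delta$ need not tend to $0$.

**Corollary 3.1.** *Assume (A1)–(A2). A stable sequence of spaces satisfies*
$$\forall\varepsilon>0,\qquad \sup_{t\in S_m,\ \|t\|_\pi=1}\int_{|H|>\varepsilon T}t^2\pi\to0. \tag{6}$$
*Conversely, (6) and (S) imply stability.*

If the spaces are supported in a fixed compact subset of $I$, then (6) is automatic. Spaces with $k_m\le Cm$ are then stable whenever $m\log m=o(n)$, however slowly $T$ grows.

**3.3. Hermite spaces and polynomial tails.** Here $\varphi_j=h_j$ are the Hermite functions, so that $S_m=\{P(x)e^{-x^2/2}:\deg P<m\}$. The design points are a.s. distinct, hence $\hat b_m$ is well defined for $m\le n$. In addition to (A1)–(A2), we assume:

- **(B1)** $I=\mathbb R$, and $b,\sigma$ are Lipschitz. As $|x|\to\infty$, $\pi(x)\sim c_0|x|^{-\alpha-1}$ and $\sigma(x)\sim\gamma|x|^p$, with $c_0,\gamma>0$, $\alpha>2$ and $0<p\le1$.
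- **(B2)** $T^{-C}\le\Delta\le C/T$ for some $C$.

The upper bound in (B2) is the usual condition $n\Delta^2=O(1)$. Under (B1),
$$H(x)\sim\kappa\operatorname{sgn}(x)|x|^\beta,\qquad\beta=\alpha+2-2p>2,\qquad\kappa=2/(c_0\gamma^2\beta).$$
The squared bias and the variance term of Comte and Genon-Catalot (2018) are $B_m$ and $V_m/T$, where
$$B_m=\inf_{t\in S_m}\|b-t\|_\pi^2,\qquad V_m=\operatorname{Tr}G_m[\sigma^2].$$
Let $\nu_p$ be the probability on $[-1,1]$ with density proportional to $|u|^{2p}\sqrt{1-u^2}$. In particular $\nu_0$ is the semicircle law.

**Theorem 3.2.** *Assume (A1)–(A2), (B1)–(B2), $m\to\infty$ and*
$$\tau_n:=\kappa(2m)^{\beta/2}/T\to\tau\in[0,\infty).$$
*Set $\xi(u)=Z(\tau\operatorname{sgn}(u)|u|^\beta)$.*

(i) *The smallest eigenvalue, the largest eigenvalue and the empirical spectral measure of $\widehat G_m$ converge jointly in law to $\min_{[-1,1]}\xi$, $\max_{[-1,1]}\xi$ and the image of $\nu_0$ by $\xi$.*

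(ii) *We have $V_m\sim\gamma^2m(2m)^p\int|u|^{2p}d\nu_0$. If $B_m=o(V_m/T)$, then*
$$\frac T{V_m}\|\hat b_m-b\|_\pi^2\to\int_{-1}^1\frac{\nu_p(du)}{\xi(u)}\quad\text{in law on }[0,\infty].$$
*The limit equals $1$ if $\tau=0$. If $\tau>0$, it is finite with probability $(1-e^{-1/\tau})^2$.*

Since the spaces are nested, (i) shows that they are stable **if and only if** $m=o(T^{2/\beta})$. At the critical scale, the success of the estimator depends on the path, and the next result says how.

**Theorem 3.3.** *Assume (A1)–(A2) and (B1)–(B2), and define $\hat m_*$ by (4).*

(i) *$\kappa(2\hat m_*)^{\beta/2}/T$ converges in law to $\zeta$.*

(ii) *Let $m\to\infty$ with $m^2\log m=o(n)$, and let $\varepsilon\in(0,1)$. Then*
$$\mathbf 1_{\{m\le(1-\varepsilon)\hat m_*\}}\|\hat b_m-b\|_\pi^2=O_{\mathbb P}(B_m+V_m/T), \tag{7}$$
*and there is $c>0$ such that*
$$\mathbb P\big(m\ge(1+\varepsilon)\hat m_*,\ \|\hat b_m-b\|_\pi\le e^{cm}\big)\to0. \tag{8}$$

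(iii) *For every $A>(\alpha+1)/\beta$, the dimension $\widehat M_A=\max\{m:\|\widehat\Psi_m^{-1}\|_{\rm op}\le T^A\}$ satisfies $\widehat M_A/\hat m_*\to1$ in probability.*

The condition $m^2\log m=o(n)$ is automatic when $m=O(T^{2/\beta})$. Part (i) is a sampled version of the classical limit theorem for the extremes of a diffusion (Berman, 1964, Davis, 1982). As $(\alpha+1)/\beta<3/2$, part (iii) applies to the rule (3), which lies between the cases $A=3$ and $A=4$.

**3.4. Ornstein–Uhlenbeck and square-root processes.** For these light-tailed models the critical dimension is logarithmic. Let $\vartheta,\gamma>0$ and consider two cases.

- **(OU)** $b(x)=-\vartheta x$, $\sigma=\gamma$, with Hermite spaces. Set $\lambda=\vartheta/\gamma^2$ and
$$s_n=\frac{(1+1/\lambda)\log T-2m}{2m^{1/3}}.$$
- **(CIR)** $I=(0,\infty)$, $b(x)=d\gamma^2/4-\vartheta x$, $\sigma(x)=\gamma\sqrt x$, $d\ge2$, with Laguerre spaces $S_m=\{P(x)e^{-x}:\deg P<m\}$. Set $\lambda=2\vartheta/\gamma^2$ and
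$$s_n=\frac{(1+2/\lambda)\log T-4m}{2^{4/3}m^{1/3}}.$$

Let $F_2$ be the Tracy–Widom distribution function of the Gaussian unitary ensemble.

**Theorem 3.4.** *Assume $\Delta\le T^{-c}$ for some $c>0$. In both cases, the spaces are stable if and only if $s_n\to+\infty$. If $s_n\to s\in\mathbb R$, then in probability*
$$\frac{\det\widehat\Psi_m}{\det\Psi_m}\to F_2(s)^2\quad\text{in case (OU)},\qquad\frac{\det\widehat\Psi_m}{\det\Psi_m}\to F_2(s)\quad\text{in case (CIR)}.$$

## 4. EXAMPLES

**Example 1.** Hyperbolic diffusion. Let $b(x)=-\vartheta x$ and $\sigma(x)=\gamma\sqrt{1+x^2}$, with $\vartheta>\gamma^2/2$. Then (B1) holds with $p=1$ and $\alpha=\beta=1+2\vartheta/\gamma^2$. By Lemma 6.2 below, $L(m)\asymp m^{1/2}$ and $\|\Psi_m^{-1}\|_{\rm op}\asymp m^{(\alpha+1)/2}$. Table 1 compares the resulting dimensions. The model simulated by Comte and Genon-Catalot (2018) has $\alpha=9$.

| | Second part of (2) | First part of (2) | Cutoff $\hat m_*$ |
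|---|---|---|---|
| General $\alpha$ | $T^{1/(\alpha+2)}$ | $T^{2/(\alpha+2)}$ | $T^{2/\alpha}$ |
| $\alpha=9$ | $T^{1/11}$ | $T^{2/11}$ | $T^{2/9}$ |

TABLE 1. Order of the largest dimension. Logarithmic factors are omitted for (2).

To bound the bias, multiply $b$ by $e^{-x^2/2}\sum_{j\le(m-2)/2}(x^2/2)^j/j!$. The product belongs to $S_m$. The factor is a Poisson probability, which is at least $1-e^{-cm}$ for $x^2\le m/2$. Hence $B_m=O(m^{1-\alpha/2})$. Under (B2), Theorem 3.2 gives
$$\|\hat b_m-b\|_\pi^2=\frac{\gamma^2m^2}{2T}(1+o_{\mathbb P}(1))\qquad\text{for }T^{2/(\alpha+2)}\ll m\ll T^{2/\alpha}.$$
This whole range is excluded by (2).

**Example 2.** Fix $\alpha>2$ and take
$$\sigma(x)=(1+x^2)^{p/2},\qquad b(x)=-\tfrac12(\alpha+1-2p)\,x(1+x^2)^{p-1}.$$
For all $p\in(0,1]$ we have $\pi\propto(1+x^2)^{-(\alpha+1)/2}$, so these models share the same matrices $\Psi_m$. Their thresholds $T^{2/(\alpha+2-2p)}$ all differ. Hence no criterion based only on $\pi$, the basis and $(n,\Delta)$ can be sharp.

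**Example 3.** Square-root process. The parameters $d=3$, $\vartheta=2$, $\gamma=1$ of Comte and Genon-Catalot (2018) give $\lambda=4$. The transition occurs at $m=\frac38\log T$, in a window of order $(\log T)^{1/3}$.

## 5. CONCLUDING REMARKS

Once the sampling is fine enough, the stability of least squares for a scalar diffusion is governed by the scale function, through condition (6). In the Hermite case with polynomial tails, the space $S_m$ lives on $[-\sqrt{2m},\sqrt{2m}]$, and the estimator fails when the path no longer covers this interval.

Our limit theorems hold in probability or in law. They do not bound the expected loss of the untruncated estimator, which is sensitive to rare paths. We have not proved that the logarithm in (S) is necessary. The results are also asymptotic, and convergence should be expected to be slow when $\alpha$ is large or the tails are light. Finally, Proposition 3.1 holds in any dimension, whereas the Feller limit is specific to dimension one.

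## 6. PROOFS

**6.1. Preliminary properties.** The process $H(X)$ is a continuous local martingale, hence a time-changed Brownian motion. Let $L_s^y$ be its local times and set $\Lambda_T(u)=L_T^{Tu}/(2T)$. Since $H'\sigma^2=2/\pi$, the occupation formula gives, for $g\ge0$,
$$\int_0^sg(X_v)dv=\frac12\int g(x)L_s^{H(x)}\pi(x)dx,\qquad\frac1T\int_0^Tg(X_v)dv=\int g\,\Lambda_T(H/T)\,\pi. \tag{9}$$
Let $\rho(v)=\inf\{s:L_s^0>2Tv\}$. For $0\le v<w$, define
$$Z_{v,w}^T(u)=\big(L_{\rho(w)}^{Tu}-L_{\rho(v)}^{Tu}\big)/(2T).$$
By the strong Markov property, Theorem 6.1 and scaling, $Z_{v,w}^T$ is a two-sided Feller diffusion started from $w-v$. We set $Z^T=Z_{0,1}^T$, and write $\zeta_\pm^T,\zeta^T,\xi^T$ for the objects built from it.

The law of $Z^T$ does not depend on $T$. Therefore any functional of $Z$ that tends to $0$ a.s. tends to $0$ in probability when evaluated at $Z^T$. This is used without further mention.

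**Lemma 6.1.** *We have $\|\Lambda_T-Z^T\|_\infty=O_{\mathbb P}(\eta_T)$. With probability tending to $1$, $H(X_s)/T\in[-\zeta_-^T,\zeta_+^T]$ for all $s\le T$.*

*Proof.* By (9), $(\rho(w)-\rho(0))/T=\int Z_{0,w}^T(H/T)\pi$. Moreover $\mathbb E|Z_{0,w}^T(u)-w|\le2w\wedge\sqrt{2w|u|}$. Hence, for $w\le2$,
$$\mathbb E\big|(\rho(w)-\rho(0))/T-w\big|\le4\eta_T.$$
The time $\rho(0)$ is the hitting time of $x_0$ and does not depend on $T$. Also $\eta_T\ge cT^{-1/2}$. Fix $A>0$ and put $\varepsilon=A\eta_T$. The event $\{\rho(1-\varepsilon)\le T\le\rho(1+\varepsilon)\}$ then has probability at least $1-16/A-o(1)$. On this event, monotonicity of local times gives
$$|\Lambda_T-Z^T|\le\sup_yL_{\rho(0)}^y/(2T)+Z_{1-\varepsilon,1+\varepsilon}^T.$$
The first term is $o(\eta_T)$ a.s. By the maximal inequality, the supremum of the second exceeds $A\varepsilon$ with probability at most $4/A$. This proves the first claim.

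On the same event, split the path of $H(X)/T$ at $\rho(0)$ and $\rho(1)$. The first piece tends uniformly to $0$. The other two lie in the closed supports of $Z^T$ and $Z_{1,1+\varepsilon}^T$. The latter support is contained in $[-\delta,\delta]$ with probability $e^{-2\varepsilon/\delta}\to1$. As $\zeta_\pm>0$ a.s., the second claim follows. $\square$

**6.2. Proof of Proposition 3.1.** We may take $K=1$. Let $(A_i)$ be adapted matrices with $0\preceq A_i\preceq{\rm Id}$, and let $\bar A_i$ be their conditional means given the past. For real $z$, convexity gives $e^{zA_i}\preceq{\rm Id}+(e^z-1)A_i$. So the conditional mean of $e^{zA_i}$ is at most $\exp((e^z-1)\bar A_i)$. Theorem 6.2 and the inequality $e^{x_+}\le1+e^x$ yield
$$\mathbb E\exp\Big(\Big[\lambda_{\max}\Big(z\sum_iA_i-(e^z-1)\sum_i\bar A_i\Big)\Big]_+\Big)\le m+1. \tag{10}$$

Let $(P_s)$ be the semigroup of $X$. For $0\le v<\Delta$, set
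$$U_v=\sum_{i<n}F(X_{i\Delta+v}),\qquad M_v=\sum_{i<n}(P_{v/2}F)(X_{i\Delta+v/2}).$$
The $i$-th term of $M_v$ is the conditional mean of $F(X_{i\Delta+v})$ given the path before time $i\Delta+v/2$. By reversibility, it is also the conditional mean of $F(X_{i\Delta})$ given the path after that time. Thus the same matrix $M_v$ is the compensator of $U_v$ in forward time and of $U_0$ in backward time.

Apply (10) in both directions, with $z=\pm\varepsilon$. We obtain $\chi_1(v),\dots,\chi_4(v)\ge0$, with $\mathbb Ee^{\chi_j(v)}\le m+1$, such that
$$\begin{aligned}\varepsilon U_0-(e^\varepsilon-1)M_v&\preceq\chi_1{\rm Id},&\qquad(1-e^{-\varepsilon})M_v-\varepsilon U_v&\preceq\chi_2{\rm Id},\\ \varepsilon U_v-(e^\varepsilon-1)M_v&\preceq\chi_3{\rm Id},&\qquad(1-e^{-\varepsilon})M_v-\varepsilon U_0&\preceq\chi_4{\rm Id}.\end{aligned}$$
In each row, multiply the first inequality by $e^{-\varepsilon}$ and add the second. This eliminates $M_v$. Both $e^{-\varepsilon}U_0-U_v$ and $e^{-\varepsilon}U_v-U_0$ are therefore at most $\varepsilon^{-1}\sum_j\chi_j(v)\,{\rm Id}$.

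Now average over $v$, using $U_0=n\widehat F$ and $\Delta^{-1}\int_0^\Delta U_vdv=n\overline F$. The result holds with $\chi=(4\Delta)^{-1}\int_0^\Delta\sum_j\chi_j(v)dv$, and $\mathbb Ee^\chi\le m+1$ by Jensen's inequality. $\square$

**6.3. Proof of Theorem 3.1.** Fix $R$ and take $F=\theta\theta'f_n\mathbf 1_{|H|\le RT}$. By Lemma 6.1, (5) and (9), with probability at least $1-2/R-o(1)$,
$$\widehat F=\widehat G_m[f_n],\qquad\overline F=G_m[f_n\Lambda_T(H/T)].$$
We have $\|\overline F\|_{\rm op}\le\|\Lambda_T\|_\infty=O_{\mathbb P}(1)$. Apply Proposition 3.1 with $\varepsilon=\delta_n$ and $K=\sup_{|H|\le RT}k_m$. As $\mathbb E\chi\le\log(m+1)$, condition (S) gives
$$\|\widehat F-\overline F\|_{\rm op}\le(e^{\delta_n}-1)\|\overline F\|_{\rm op}+e^{\delta_n}\frac{4K\chi}{n\delta_n}=O_{\mathbb P}(\delta_n).$$
Since $\|G_m[f]\|_{\rm op}\le\|f\|_\infty$, replacing $\Lambda_T$ by $Z^T$ costs $O_{\mathbb P}(\eta_T)$. As $R$ is arbitrary, the theorem follows. $\square$

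**6.4. Proof of Corollary 3.1.** Let $\omega_n(\varepsilon)$ be the supremum in (6). Then
$$\|G_m[Z^T(H/T)]-{\rm Id}\|_{\rm op}\le\sup_{|u|\le\varepsilon}|Z^T(u)-1|+(1+\|Z^T\|_\infty)\,\omega_n(\varepsilon).$$
Together with Theorem 3.1, this proves sufficiency.

Suppose now that the sequence is stable and that (6) fails. Along a subsequence, there are $t_n\in S_m$ with $\|t_n\|_\pi=1$ such that the images $\mu_n$ of $t_n^2\pi$ by $H/T$ converge weakly on $[-\infty,\infty]$ to a probability $\mu\ne\delta_0$.

The nonnegative variables $\|t_n\|_n^2$ have mean $1$ and tend to $1$ in probability, hence in $\mathbb L^1$. By stationarity, shifting the time grid does not change the $\mathbb L^1$ error. Averaging over shifts in $[0,\Delta)$ gives $T^{-1}\int_0^Tt_n^2(X_s)ds\to1$ in $\mathbb L^1$. By (9) and Lemma 6.1, $\int Z^Td\mu_n\to1$ in probability.

Therefore $\int Zd\mu=1$ a.s., with $Z(\pm\infty)=0$. Taking the mean gives $\mu(\mathbb R)=1$. Taking the variance and using (5) gives $\mu=\delta_0$, a contradiction. $\square$

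**6.5. Proof of Theorem 3.2.** Set $a=\sqrt{2m}$ and $\mathsf T(f)=G_m[f(\cdot/a)]$. We use three lemmas, which are proved in Sections 6.6–6.8.

**Lemma 6.2.** *Assume (B1) and let $\varepsilon\in(0,1)$. For large $m$:*

(i) *For $t\in S_m$, $\int_{|x|>(1+\varepsilon)a}(1+x^2)t^2\pi\le e^{-cm}\|t\|_\pi^2$.*

(ii) *For $|y|\le(1-\varepsilon)a$, there is $t_y\in S_{m-1}$ with $\|t_y-h_0(\cdot-y)\|_\infty\le e^{-cm}$ and $\|t_y\|\ge1/2$.*

(iii) *$L(m)\asymp a$ and $\|\Psi_m^{-1}\|_{\rm op}\asymp a^{\alpha+1}$. In particular $k_m\le Ca^{\alpha+2}$.*

**Lemma 6.3.** *Assume (B1). Let $f,g$ be bounded and uniformly continuous on $\mathbb R$, and let $\phi$ be continuous. The extreme eigenvalues of $\mathsf T(f)$ tend to $\min_{[-1,1]}f$ and $\max_{[-1,1]}f$, and*
$$m^{-1}\operatorname{Tr}\big[\phi(\mathsf T(f))\,\mathsf T(g)\big]\to\int\phi(f)\,g\,d\nu_0.$$

**Lemma 6.4.** *For each $n$, let $M$ be a continuous $\mathbb R^m$-valued martingale started at $0$. Suppose that $\operatorname{Tr}\langle M\rangle_T=O_{\mathbb P}(1)$ and $\|\langle M\rangle_T\|_{\rm op}=o_{\mathbb P}(1)$. For deterministic symmetric matrices $A_n$ of bounded operator norm,*
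$$M_T'A_nM_T=\operatorname{Tr}(A_n\langle M\rangle_T)+o_{\mathbb P}(1).$$

• *Study of the Gram matrix.* We have $m=O(T^{2/\beta})$, $k_m\le Ca^{\beta+2p}=O(Tm^p)$ and $n\ge cT^2$. As $\beta>2$, condition (S) holds.

Moreover $H(au)/T\to\tau\operatorname{sgn}(u)|u|^\beta$ uniformly on $[-2,2]$, and the region $|x|>2a$ is negligible by Lemma 6.2(i). Theorem 3.1 thus gives, for each bounded $f\ge0$,
$$\|\widehat G_m[f(\cdot/a)]-\mathsf T(f\xi^T)\|_{\rm op}=o_{\mathbb P}(1). \tag{11}$$
Take $f=1$ and apply Lemma 6.3. This proves (i). In particular,
$$\lambda_{\min}(\widehat G_m)=\min_{[-1,1]}\xi^T+o_{\mathbb P}(1). \tag{12}$$

Next, $\sigma^2(au)/(\gamma^2a^{2p})\to|u|^{2p}$ uniformly on $[-2,2]$. Lemmas 6.2(i) and 6.3 give the stated equivalent of $V_m$.

Set $g(u)=(|u|\wedge2)^{2p}/\int|v|^{2p}d\nu_0$, so that $g\,d\nu_0=d\nu_p$. Then $m\sigma^2(au)/V_m\to g(u)$ uniformly on $[-2,2]$. The expected trace of $\widehat G_m[(1+x^2)\mathbf 1_{|x|>2a}]$ is at most $me^{-cm}$. So (11) yields
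$$\big\|(m/V_m)\widehat G_m[\sigma^2]-\mathsf T(g\xi^T)\big\|_{\rm op}=o_{\mathbb P}(1). \tag{13}$$

• *Study of the remainders.* As in Comte and Genon-Catalot (2018), write
$$Y_i=b(X_{i\Delta})+\Delta^{-1}\sigma(X_{i\Delta})(W_{(i+1)\Delta}-W_{i\Delta})+R_{i,1}+R_{i,2}, \tag{14}$$
where
$$R_{i,1}=\frac1\Delta\int_{i\Delta}^{(i+1)\Delta}(\sigma(X_s)-\sigma(X_{i\Delta}))dW_s,\qquad R_{i,2}=\frac1\Delta\int_{i\Delta}^{(i+1)\Delta}(b(X_s)-b(X_{i\Delta}))ds.$$
For Lipschitz coefficients, $\mathbb E[(X_s-X_0)^2\mid X_0]\le Cs(1+X_0^2)$ when $s\le1$. As $\alpha>2$, $\mathbb EX_0^2<\infty$. Hence
$$\mathbb E[R_{i,1}^2\mid X_{i\Delta}]\le C(1+X_{i\Delta}^2),\qquad \mathbb ER_{i,2}^2\le C\Delta.$$

Let $b_m$ be the $\mathbb L^2(\pi)$-projection of $b$ on $S_m$. The normal equations give
$$\|\hat b_m-b\|_\pi^2=B_m+|\widehat G_m^{-1}U|^2,\qquad U=\sqrt{V_m/T}\,M_T+U_1+U_2, \tag{15}$$
where
$$M_s=\frac1{\sqrt{TV_m}}\int_0^s(\sigma\theta)(X_{\Delta\lfloor v/\Delta\rfloor})dW_v,\qquad U_1=\frac1n\sum_{i<n}\theta(X_{i\Delta})R_{i,1},$$
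$$U_2=\frac1n\sum_{i<n}\theta(X_{i\Delta})\big((b-b_m)(X_{i\Delta})+R_{i,2}\big).$$

First, $\mathbb E|M_T|^2=1$. Second, the terms of $U_1$ are martingale differences, so by Lemma 6.2(i),
$$\mathbb E|U_1|^2\le\frac Cn\int(1+x^2)k_m\pi\le\frac{Cm^2}n=o(V_m/T),$$
because $m\Delta\to0$. Third, the Cauchy–Schwarz inequality gives
$$|U_2|^2\le\|\widehat G_m\|_{\rm op}\,\frac1n\sum_{i<n}\big((b-b_m)(X_{i\Delta})+R_{i,2}\big)^2=O_{\mathbb P}(B_m+\Delta),$$
and $\Delta=o(V_m/T)$. Therefore
$$|U|^2=O_{\mathbb P}(B_m+V_m/T). \tag{16}$$
If $B_m=o(V_m/T)$, we also get $|\sqrt{T/V_m}\,U-M_T|=o_{\mathbb P}(1)$.

• *Study of the main term.* The matrix $\widehat G_m$ and the noise $M_T$ are dependent. We handle this by approximating the symbol with finitely many deterministic ones.

Fix $\varepsilon,\delta>0$. The law of $\xi$ is tight for the uniform norm. So there are bounded, uniformly continuous functions $f_1,\dots,f_N\ge0$ such that $\min_j\|\xi^T-f_j\|_\infty\le\delta$ with probability at least $1-\delta$.

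We have $\langle M\rangle_T=\widehat G_m[\sigma^2]/V_m$. By (13), Lemma 6.4 applies. Combined with Lemma 6.3, it gives, for each $j$,
$$|(\mathsf T(f_j)+\varepsilon)^{-1}M_T|^2=\int\frac{\xi^T}{(f_j+\varepsilon)^2}d\nu_p+o_{\mathbb P}(1).$$
On $\{\|\xi^T-f_j\|_\infty\le\delta\}$, (11) implies
$$\|(\widehat G_m+\varepsilon)^{-2}-(\mathsf T(f_j)+\varepsilon)^{-2}\|_{\rm op}\le2\varepsilon^{-3}(\delta+o_{\mathbb P}(1)).$$
Letting $\delta\to0$, we obtain
$$Q_\varepsilon:=\frac T{V_m}|(\widehat G_m+\varepsilon)^{-1}U|^2=\int\frac{\xi^T}{(\xi^T+\varepsilon)^2}d\nu_p+o_{\mathbb P}(1). \tag{17}$$

By (15), it remains to find the limit of $Q_0$. We have
$$Q_\varepsilon\le Q_0\le\big(1+\varepsilon/\lambda_{\min}(\widehat G_m)\big)^2Q_\varepsilon.$$
On $\{\zeta^T>\tau\}$ the minimum in (12) is positive. Letting $\varepsilon\to0$ gives $Q_0=\int d\nu_p/\xi^T+o_{\mathbb P}(1)$ on this event.

On $\{\zeta^T<\tau\}$, the integral in (17) increases to $\int_{\xi^T>0}d\nu_p/\xi^T$ as $\varepsilon\downarrow0$. This limit is infinite. Indeed
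$$d\log Z=\sqrt{2/Z}\,dB-du/Z,$$
and $\log Z\to-\infty$ at absorption, which forces $\int du/Z$ to diverge there. On the event considered, $\xi^T$ is absorbed at a point $u$ with $0<|u|<1$, where the change of variable is regular and $\nu_p$ has a positive density. So $Q_0\to\infty$ in probability on this event.

Finally $\mathbb P(\zeta=\tau)=0$, and $\mathbb P(\zeta>\tau)=(1-e^{-1/\tau})^2$ by (5). $\square$

**6.6. Proof of Lemma 6.2.** Estimates of this type are classical, and we give a short proof. From $-h_j''+x^2h_j=(2j+1)h_j$, we get
$$\|t'\|^2+\|xt\|^2\le2j\|t\|^2\qquad\text{for }t\in S_j.$$
For $t\in S_m$, this gives $\|t\|_\infty^2\le\|t\|\|t'\|\le a\|t\|^2$, that is, $L(m)\le a$.

Since $xS_j\subset S_{j+1}$, we also have $\|x^qt\|^2\le(2(m+q))^q\|t\|^2$. With $q=\lfloor\varepsilon m\rfloor$,
$$\int_{|x|>(1+\varepsilon)a}x^2t^2\le2m(1+\varepsilon)^{2-q}\|t\|^2. \tag{18}$$
In particular, $[-2a,2a]$ carries at least half of $\|t\|^2$. Summing over $t=h_0,\dots,h_{m-1}$ gives $4aL(m)\ge m/2$. As $\pi\ge ca^{-\alpha-1}$ on this interval, we also obtain $\|t\|^2\le Ca^{\alpha+1}\|t\|_\pi^2$. This is the upper bound on $\|\Psi_m^{-1}\|_{\rm op}$. Together with (18) and the boundedness of $\pi$, it proves (i).

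The generating function of the Hermite polynomials gives
$$h_0(x-y)=\sum_{j\ge0}e^{-y^2/4}\frac{(y/\sqrt2)^j}{\sqrt{j!}}\,h_j(x).$$
The squared coefficients are Poisson probabilities with mean $y^2/2\le(1-\varepsilon)^2m$. The coefficient of index $m-1$ is thus exponentially small, and the following ones decrease with ratio at most $1-\varepsilon$. As $\|h_j\|_\infty\le1$, the partial sum $t_y$ over $j\le m-2$ satisfies (ii).

Lastly, $\|t_{a/2}\|_\pi^2\le Ca^{-\alpha-1}$, which gives the lower bound on $\|\Psi_m^{-1}\|_{\rm op}$. $\square$

**6.7. Proof of Lemma 6.3.** By Lemma 6.2(i), all limit points of eigenvalues of $\mathsf T(f)$ lie in $f([-1,1])$. For $|u|<1$, we have $\|h_0(\cdot-au)\|_\pi^2\ge ca^{-\alpha-1}$. Lemma 6.2(ii) then shows that
$$\int f(x/a)\,t_{au}^2\,\pi\Big/\|t_{au}\|_\pi^2\to f(u).$$
This proves the claim on extreme eigenvalues.

The probability density
$$(m!)^{-1}\det(\theta_j(x_i))^2\prod_i\pi(x_i)$$
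on $\mathbb R^m$ has one-dimensional marginals $k_m\pi/m$. Its ratio to the density $(m!)^{-1}\det(h_j(x_i))^2$ of the Gaussian unitary ensemble is $\prod_i\pi(x_i)/\det\Psi_m$. By Lemma 6.2(iii), this ratio is at most $e^{Cm\log m}$. The bound $e^{-cm^2}$ of Theorem 6.3(i) survives this change of measure. Hence
$$m^{-1}\operatorname{Tr}\mathsf T(g)\to\int g\,d\nu_0. \tag{19}$$

The rest is the usual argument for Szegő-type theorems (see *e.g.* Breuer and Duits, 2014). Let $\Pi$ be the projection of $\mathbb L^2(\pi)$ on $S_m$. For $f$ Lipschitz, the Hilbert–Schmidt norm satisfies
$$\begin{aligned}\|(1-\Pi)f(\cdot/a)\Pi\|_{\rm HS}^2&=\frac12\iint\big(f(x/a)-f(y/a)\big)^2(\theta(x)'\theta(y))^2\pi(x)\pi(y)\,dx\,dy\\&\le{\rm Lip}(f)^2\,\|(1-\Pi)(x/a)\Pi\|_{\rm HS}^2.\end{aligned}$$
The last operator has rank one, because $xS_{m-1}\subset S_m$. Its norm is bounded by Lemma 6.2(i). So $\mathsf T(f)\mathsf T(g)-\mathsf T(fg)$ has bounded Hilbert–Schmidt norm, and trace norm $O(\sqrt m)$.

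By induction and (19), the lemma holds for Lipschitz $f$ and polynomial $\phi$. Uniform approximation of $f$, and then of $\phi$, completes the proof. $\square$

**6.8. Proof of Lemma 6.4.** We may take $\|A_n\|_{\rm op}\le1$. By stopping, we may assume that $\operatorname{Tr}\langle M\rangle_T\le C$ and $\|\langle M\rangle_T\|_{\rm op}\le\varepsilon$, with $\varepsilon$ arbitrarily small. By Itô's formula, the difference to be controlled is $2\int_0^TM_s'A_ndM_s$.

Choose stopping times $0=\rho_0\le\dots\le\rho_N=T$ between which $\operatorname{Tr}\langle M\rangle$ increases by at most $C/N$. On $[\rho_j,\rho_{j+1}]$, write $M_s=M_{\rho_j}+(M_s-M_{\rho_j})$. By Doob's inequality,
$$\begin{aligned}\mathbb E\Big(\int_0^TM_s'A_ndM_s\Big)^2&\le\sum_{j<N}\Big(2\varepsilon\,\mathbb E|M_{\rho_j}|^2+\frac{2C}N\,\mathbb E\sup_{\rho_j\le s\le\rho_{j+1}}|M_s-M_{\rho_j}|^2\Big)\\&\le2NC\varepsilon+\frac{8C^2}N.\end{aligned}$$
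Take $N=\lceil\varepsilon^{-1/2}\rceil$. $\square$

**6.9. Proof of Theorem 3.3.**

• *Proof of (i).* Let $0<u<u'$. The set $\{uT\le H\le u'T\}$ has $\pi$-measure of order $T^{-\alpha/\beta}\ge1/T$. So the one-dimensional space spanned by its indicator satisfies (S). By Theorem 3.1, its normalized Gram matrix is at least $\min_{[u,u']}Z^T-o_{\mathbb P}(1)$. Hence
$$\mathbb P\Big(\zeta_+^T>u',\ \max_{i<n}H(X_{i\Delta})<uT\Big)\to0.$$
With Lemma 6.1, this gives $\max_{i<n}H(X_{i\Delta})/T=\zeta_+^T+o_{\mathbb P}(1)$. The minimum is treated in the same way. Therefore
$$\kappa(2\hat m_*)^{\beta/2}/T=\zeta^T+o_{\mathbb P}(1). \tag{20}$$

In the proof of (ii), we pass to a subsequence along which $\tau_n\to\tau\in[0,\infty]$.

• *Proof of (7).* If $\tau=\infty$, the event in (7) has vanishing probability. Otherwise, by (20), it is contained in $\{\zeta^T>\tau\}$ up to an event of vanishing probability. Then (12), (15) and (16), which use no assumption on $B_m$, give (7).

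• *Proof of (8).* If $\tau=0$, the event $\{m\ge(1+\varepsilon)\hat m_*\}$ has vanishing probability. So assume $\tau>0$. Then $\log n=o(m)$ and $\max_{i<n}|X_{i\Delta}|=O_{\mathbb P}(a)$.

*Step 1: the last response.* Let $x=X_{(n-1)\Delta}$. Define $q\in S_m$ by $\langle q,t\rangle_n=t(x)$ for all $t\in S_m$. Both $q$ and $\hat b_m-n^{-1}Y_{n-1}q$ are functions of $(X_{i\Delta})_{i<n}$. Projecting on $q$ in $\mathbb L^2(\pi)$ gives
$$\|\hat b_m-b\|_\pi\ge\frac{\|q\|_\pi}{n\sqrt\Delta}\,\big|\sqrt\Delta\,Y_{n-1}-w\big|,$$
where $w$ is a function of $(X_{i\Delta})_{i<n}$.

By (14), $\sqrt\Delta\,Y_{n-1}=\sigma(x)\mathcal N+o_{\mathbb P}(1)$. Here $\mathcal N$ is standard normal and independent of $(x,w)$, and $x$ has law $\pi$. So $|\sqrt\Delta\,Y_{n-1}-w|^{-1}=O_{\mathbb P}(1)$. It is therefore enough to prove that $\|q\|_\pi\ge e^{cm}$ on $\{m\ge(1+\varepsilon)\hat m_*\}$, up to an event of vanishing probability.

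*Step 2: an orthogonal basis.* Set
$$r(z)=(z-x)q(z)=P(z)e^{-z^2/2},\qquad N=\deg P\le m.$$
For $t\in S_{m-1}$, we have $\langle r,t\rangle_n=\langle q,(\cdot-x)t\rangle_n=0$. Also $\|r\|_n>0$, since $n>m$.

It follows that $P$ changes sign at least $m-1$ times inside the range of the design. Otherwise some $t\in S_{m-1}$ vanishing exactly at these sign changes would not be orthogonal to $r$. Hence $N\in\{m-1,m\}$, the zeros $z_1,\dots,z_N$ of $P$ are real and simple, and at most one of them lies outside the range.

The functions $r_j=r/(\cdot-z_j)$ form a basis of $S_N$, which contains $S_{m-1}$. As in Gauss quadrature, they are orthogonal for $\langle\cdot,\cdot\rangle_n$. Indeed, for $i\ne j$, the function $r/((\cdot-z_i)(\cdot-z_j))$ belongs to $S_{m-1}$. By the Cauchy–Schwarz inequality,
$$t(y)^2\le\|t\|_n^2\sum_{j=1}^N\frac{r_j(y)^2}{\|r_j\|_n^2},\qquad t\in S_{m-1},\ y\in\mathbb R. \tag{21}$$

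*Step 3: a point outside the range.* Define $\delta>0$ by $1-4\delta=(1+\varepsilon)^{-1/2}$. On the event considered, we may assume by symmetry of the argument that $\max_{i<n}X_{i\Delta}\le(1-4\delta)a$. For large $m$, one of the points $(1-2\delta)a$ and $(1-\delta)a$ is at distance at least $1$ from all the $z_j$. Call it $y$. By Lemma 6.2(ii),
$$t_y(y)\ge1/2,\qquad\|t_y\|_n^2\le e^{-cm}. \tag{22}$$

Let $D=1+\max_{i<n}|X_{i\Delta}-y|=O_{\mathbb P}(a)$. Then $|X_{i\Delta}-z_j|\le D|y-z_j|$, so that $\|r\|_n\le D|y-z_j|\,\|r_j\|_n$. Moreover $r(y)^2\le D^2k_m(y)\|q\|_\pi^2$. Inserting these bounds and (22) in (21), we get
$$\|r\|_n^2\le4e^{-cm}mD^2r(y)^2\le Ce^{-cm}mD^4a^{\alpha+2}\|q\|_\pi^2. \tag{23}$$

*Step 4: a lower bound on $\|r\|_n$.* We have
$$r'(x)=q(x)=\|q\|_n^2\ge h_0^2(x)/\|h_0\|_n^2\ge h_0^2(x).$$
Fix $R>0$. On $\{|x|\le R\}$ this gives $P'(x)\ge c_R$. The polynomial inequalities (26) then yield $\|r\mathbf 1_{[-R,R]}\|_\pi\ge c_Rm^{-3}$.

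By (26) again, the function $k$ of the space $\{t\mathbf 1_{[-R,R]}:t\in S_{m+1}\}$ is at most $C_Rm^2$. As $m^2\log m=o(n)$, these spaces are stable by Corollary 3.1. So $\|r\|_n\ge c_Rm^{-3}$ on $\{|x|\le R\}$, up to an event of vanishing probability.

The constant $c$ in (23) does not depend on $R$, and $\mathbb P(|x|>R)\to0$ as $R\to\infty$. This proves the bound required in Step 1, and (8) follows.

• *Proof of (iii).* Fix $\tau\in(0,\infty)$ and choose $m$ with $\tau_n\to\tau$. On $\{\zeta^T>\tau\}$, (12) and Lemma 6.2(iii) give
$$\|\widehat\Psi_m^{-1}\|_{\rm op}\le\|\widehat G_m^{-1}\|_{\rm op}\|\Psi_m^{-1}\|_{\rm op}=O_{\mathbb P}(T^{(\alpha+1)/\beta})=o_{\mathbb P}(T^A).$$
On $\{m\ge(1+\varepsilon)\hat m_*\}$, (22) gives, for large $n$,
$$\|\widehat\Psi_m^{-1}\|_{\rm op}\ge\|t_y\|^2/\|t_y\|_n^2>T^A.$$
The map $m\mapsto\|\widehat\Psi_m^{-1}\|_{\rm op}$ is nondecreasing. Using (20) and letting $\varepsilon\to0$, we see that $\{\widehat M_A\ge m\}$ and $\{\zeta^T>\tau\}$ differ by an event of vanishing probability.

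Apply this to a finite grid of values of $\tau$. We obtain $\kappa(2\widehat M_A)^{\beta/2}/T=\zeta^T+o_{\mathbb P}(1)$, and (20) concludes. $\square$

**6.10. Proof of Theorem 3.4.** Assume first that $s_n\to s$, so that $m\asymp\log T$. Define
$$Q(x)=\lambda x^2,\quad w(x)=e^{-(1+\lambda)x^2}\qquad\text{in case (OU)},$$
$$Q(x)=\lambda x,\quad w(x)=x^{d/2-1}e^{-(2+\lambda)x}\qquad\text{in case (CIR)}.$$
The functions $t^2\pi$, $t\in S_m$, are exactly the functions $P^2w$ with $\deg P<m$. So $\theta(x)'\theta(y)\sqrt{\pi(x)\pi(y)}$ is the kernel of the $m$-point ensemble with weight $w$, and $k_m\pi$ is its intensity.

As $|x|\to\infty$, both $\log|H|$ and $\log(1/\pi)$ equal $Q(x)+O(\log|x|)$. Also $\int|H|^{1/2}\pi<\infty$, which gives $\eta_T=O(T^{-1/2})$.

• *Verification of (S).* Choose $x_1\ge2$ such that $w$ decreases in $|x|$ for $|x|\ge x_1-1$. By (26) on an interval of length $1$, $k_m\pi\le m^2$ for $|x|\ge x_1$.

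For $|x|\le x_1$, (26) gives $k_m\le Cm^C$. In case (CIR) we use here that, by Markov's inequality, the supremum of $|P|$ on $[0,x_1]$ is at most twice its supremum on $[x_1/(4m^2),x_1]$.

Thus $\sup_{|H|\le RT}k_m=O(T\log^CT)$, and (S) holds with $\delta_n$ a negative power of $T$. By Theorem 3.1, the trace norm satisfies
$$\|\widehat G_m-G_m[Z^T(H/T)]\|_1\le m\,O_{\mathbb P}(\delta_n+\eta_T)=o_{\mathbb P}(1). \tag{24}$$

• *Replacement of the symbol by an indicator.* Let $J=\{Q\le\log T\}$. We claim that
$$\|\widehat G_m-G_m[\mathbf 1_J]\|_1=o_{\mathbb P}(1). \tag{25}$$
By (24), it is enough to show that $\int|Z^T(H/T)-\mathbf 1_J|\,k_m\pi\to0$ in probability. For $C$ large, $I$ is covered by the following four sets.

1. On $J\cap\{|H|\le T/m^3\}$, the expectation of the integral is at most $m\sqrt{2/m^3}$, by (5).
2. On $J^c\cap\{|H|\ge mT\}$, the integrand vanishes identically with probability at least $1-2/m$.
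3. On $\{|x|\le x_1,\ |H|>T/m^3\}$, the mass of $k_m\pi$ is at most $Cm^C(m^3/T)^{1/2}$.
4. The window $\{|Q-\log T|\le C\log m\}$ shrinks to the point $s$ in the edge coordinate of Theorem 6.3(ii), applied after rescaling $x$. By convergence of the kernel, the mass of $k_m\pi$ on it tends to $0$.

On the last two sets, $|Z^T(H/T)-\mathbf 1_J|\le1+\|Z^T\|_\infty=O_{\mathbb P}(1)$. This proves (25).

• *The determinant.* By Andréief's identity, $\det G_m[\mathbf 1_J]$ is the probability that all points of the ensemble lie in $J$. The boundary $Q=\log T$ has edge coordinate $s_n$. By Theorem 6.3(ii), this probability tends to $\Phi(s)$, where $\Phi=F_2^2$ in case (OU) and $\Phi=F_2$ in case (CIR).

Put $E=G_m[\mathbf 1_{J^c}]={\rm Id}-G_m[\mathbf 1_J]$. Its eigenvalues lie in $[0,1)$, so
$$\|E\|_1\le-\log\det({\rm Id}-E)\to-\log\Phi(s).$$
Now (25) and (27) give $\det\widehat\Psi_m/\det\Psi_m=\det\widehat G_m\to\Phi(s)$.

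• *Stability.* By (25), $\|\widehat G_m-{\rm Id}\|_{\rm op}=\|E\|_{\rm op}+o_{\mathbb P}(1)$, and
$$\|E\|_{\rm HS}^2/\|E\|_1\le\|E\|_{\rm op}\le-\log\Phi(s)+o(1).$$
The quantity $\|E\|_{\rm HS}^2$ is the integral of the squared kernel over $J^c\times J^c$. Its lower limit is positive, by convergence to the Airy kernel and Fatou's lemma. So stability fails when $s_n\to s\in\mathbb R$. On the other hand, $-\log\Phi(s)\to0$ as $s\to+\infty$.

For general $m$, note that $s_n$ decreases with $m$, while $\|\widehat G_m-{\rm Id}\|_{\rm op}$ is nondecreasing in $m$. Every real $s$ is the limit of $s_n$ for some sequence of dimensions. Comparison with these sequences shows that stability is equivalent to $s_n\to+\infty$. $\square$

**6.11. Appendix.** The following known results are used above.

**Theorem 6.1** (Ray–Knight; Revuz and Yor, 1999, Chapter XI, §2). *Stop a Brownian motion started at $0$ when its local time at $0$ exceeds $\ell$. Its local times $(L^y)_{y\ge0}$ and $(L^{-y})_{y\ge0}$ are independent squared Bessel processes of dimension $0$ started from $\ell$.*

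**Theorem 6.2** (Tropp, 2011, Lemma 2.1). *Let $(A_i)$ be an adapted and $(V_i)$ a predictable finite sequence of bounded symmetric $m\times m$ matrices, with $\mathbb E_{i-1}e^{A_i}\preceq e^{V_i}$. Then $\mathbb E\operatorname{Tr}\exp\sum_i(A_i-V_i)\le m$.*

**Theorem 6.3.** *Consider the determinantal ensemble of $m$ points with density proportional to $\prod_{i<j}(x_i-x_j)^2\prod_iw(x_i)$.*

(i) (Anderson *et al.*, 2010, Theorem 2.6.1.) *Let $w(x)=e^{-x^2}$, let $g$ be bounded and continuous, and let $\varepsilon>0$. There is $c>0$ such that, for large $m$,*
$$\mathbb P\Big(\Big|m^{-1}\sum_ig(x_i/\sqrt{2m})-\int g\,d\nu_0\Big|>\varepsilon\Big)\le e^{-cm^2}.$$

(ii) (Forrester, 1993, Tracy and Widom, 1994, Ramírez *et al.*, 2011.) *For $w(x)=e^{-x^2}$, use the coordinate $(x^2-2m)/(2m^{1/3})$ at either edge. For $w(x)=x^ve^{-x}$ on $(0,\infty)$, with $v\ge0$ fixed, use $(x-4m)/(2^{4/3}m^{1/3})$. In these coordinates the kernel converges locally uniformly to the Airy kernel, and the extreme point converges in law to $F_2$. In the first case, the two extreme points are asymptotically independent* (Bianchi *et al.*, 2010).

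For a polynomial $P$ of degree at most $N$ on an interval $J$, the Markov and Nikolskii inequalities (see Borwein and Erdélyi, 1995) read
$$\sup_J|P'|\le\frac{2N^2}{|J|}\sup_J|P|,\qquad\sup_JP^2\le\frac{(N+1)^2}{|J|}\int_JP^2. \tag{26}$$
For matrices $A,B$ (Simon, 2005, Theorem 3.4),
$$|\det({\rm Id}+A)-\det({\rm Id}+B)|\le\|A-B\|_1\,e^{1+\|A\|_1+\|B\|_1}. \tag{27}$$

## REFERENCES

[1] Altmeyer, R. and Chorowski, J. (2018). Estimation error for occupation time functionals of stationary Markov processes. *Stochastic Process. Appl.* **128**, 1830–1848.

[2] Anderson, G.W., Guionnet, A. and Zeitouni, O. (2010). *An introduction to random matrices*. Cambridge University Press.

[3] Berman, S.M. (1964). Limiting distribution of the maximum of a diffusion process. *Ann. Math. Statist.* **35**, 319–329.

[4] Bianchi, P., Debbah, M. and Najim, J. (2010). Asymptotic independence in the spectrum of the Gaussian unitary ensemble. *Electron. Commun. Probab.* **15**, 376–395.

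[5] Borwein, P. and Erdélyi, T. (1995). *Polynomials and polynomial inequalities*. Springer.

[6] Breuer, J. and Duits, M. (2014). The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles. *Adv. Math.* **265**, 441–484.

[7] Cohen, A., Davenport, M.A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* **13**, 819–834.

[8] Comte, F. and Genon-Catalot, V. (2018). Drift estimation on non compact support for diffusion models. Preprint of November 8, 2018, to which our citations refer. Published version: *Stochastic Process. Appl.* **134** (2021), 174–207.

[9] Comte, F., Genon-Catalot, V. and Rozenholc, Y. (2007). Penalized nonparametric mean square estimation of the coefficients of diffusion processes. *Bernoulli* **13**, 514–543.

[10] Davis, R.A. (1982). Maximum and minimum of one-dimensional diffusions. *Stochastic Process. Appl.* **13**, 1–9.

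[11] Ella-Mintsa, E.-M. (2026). Nonparametric estimation of the diffusion coefficient of an ergodic diffusion process on non-compact supports under Osgood's conditions. Preprint arXiv:2607.10230.

[12] Forrester, P.J. (1993). The spectrum edge of random matrix ensembles. *Nuclear Phys. B* **402**, 709–728.

[13] Hoffmann, M. (1999). Adaptive estimation in diffusion processes. *Stochastic Process. Appl.* **79**, 135–163.

[14] Löcherbach, E., Loukianova, D. and Loukianov, O. (2011). Penalized nonparametric drift estimation for a continuously observed one-dimensional diffusion process. *ESAIM Probab. Stat.* **15**, 197–216.

[15] Lyons, T.J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158**, 249–271.

[16] Ramírez, J., Rider, B. and Virág, B. (2011). Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.* **24**, 919–944.

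[17] Revuz, D. and Yor, M. (1999). *Continuous martingales and Brownian motion*. Third edition. Springer.

[18] Simon, B. (2005). *Trace ideals and their applications*. Second edition. American Mathematical Society.

[19] Tracy, C.A. and Widom, H. (1994). Level-spacing distributions and the Airy kernel. *Comm. Math. Phys.* **159**, 151–174.

[20] Tropp, J.A. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* **16**, 262–270.
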